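# Learning Generic Fourier Sparse Set Functions in Polynomial Time from High-Precision Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A set function on $n$ elements with $k$ nonzero Fourier coefficients can be learned quickly if the learner chooses where to evaluate it. We show that random evaluation points also suffice, provided that the coefficients are generic and the values are precise. Fix any Fourier support, of any degree, and perturb the coefficients independently at scale $\sigma$. Given values accurate to $O(k^2\log 2k+\log(1/\sigma))$ binary places, our algorithm recovers the support exactly, and the coefficients approximately, from $\tilde O(n+k\min(n,k))$ uniform samples in polynomial time. The previous bound for perturbed coefficients was $\mathrm{poly}(n,2^k)$.

High precision is unnecessary when several functions with a common support of size $k$ are observed at the same points and their coefficient matrix has rank $k$. We then recover the support in polynomial time from $\tilde O(n+k^3)$ uniform samples, under adversarial noise of up to $1/(100k)$ times the $k$-th singular value of that matrix. Both results come from a procedure that uses linear algebra modulo a power of two to turn random samples into a query oracle.

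## 1 Introduction

Does a fast sparse Fourier transform need to choose its own samples? Can we find the interactions in a set function from a table of random experiments that someone else has already run?

Let $x$ be a real function on the subsets of an $n$-element set, with at most $k$ nonzero Fourier coefficients, all of degree at most $d$. Amrollahi, Zandieh, Kapralov and Krause [1] learn $x$ from $O(kd\log n)$ evaluations in time $\tilde O(kn)$. Their algorithm evaluates $x$ on cosets of small subspaces. A random sample of polynomial size almost never contains such cosets. It does contain enough information to determine $x$, but the standard decoders examine all $n^{O(d)}$ candidate frequencies.

Some assumption seems necessary to close this gap. A function of $\log_2 n$ variables is $n$-sparse, and learning such juntas from random samples in polynomial time is a long-standing open problem [12]. We show that an assumption on the coefficients alone is enough. Given precise values, *every* support is easy for almost every choice of coefficients.

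**Related work.** Polynomial time algorithms with queries go back to Kushilevitz and Mansour [10]. For random samples, Stobbe and Krause [17] use compressive sensing. With $p$ candidate frequencies they need $O(k\log^4p)$ samples and time at least $p$, and $p=2^n$ when the degree is unrestricted. Haviv and Regev [6] show that $\Omega(k(n-\log k))$ uniform samples are necessary in the worst case.

The closest work is that of Kocaoglu, Shanmugam, Dimakis and Klivans [9]. They learn functions with perturbed coefficients in time $\mathrm{poly}(n,2^k)$, from about $n2^k$ samples, by waiting for the maximum value to recur. Their conditions are weaker than ours and also cover, for example, positive coefficients. They ask for the sample complexity of [17] together with a running time polynomial in $n$.

Lattice reduction has been used for learning from precise labels in [5, 16]. Our use of it follows the first stage of the Nguyen–Stern attack on hidden subset sums [13], which finds the span of a hidden binary matrix. Coron and Gini [3] recover the matrix itself in polynomial time when it is random. In our problem its columns are characters, which may satisfy arbitrarily many multiplicative relations.

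For several signals with a common support, the MUSIC method [15, 4] also starts from this span. It then tests each candidate frequency for membership. Our main contribution is to avoid that search.

**Our results.** We prove three theorems. None restricts the shape or the degree of the support.

* *One function with generic coefficients* (Theorem 2). If the coefficients satisfy no short approximate integer relation and the values are sufficiently precise, then $\tilde O(n+k\min(n,k))$ uniform samples and polynomial time suffice. For perturbed coefficients this takes about $k^2\log k$ bits per value. Under these assumptions, it answers the question of [9] for unrestricted degree. With polynomially more samples, an adversary may also bias every sampled bit by a constant amount.
* *Several functions with noise* (Theorem 4). If the coefficient matrix has full rank, we need no genericity, and we tolerate noise of size $1/(100k)$ relative to its $k$-th singular value.
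* *Deficient rank* (Theorem 5). For exact integer values, a rank deficiency of $\Delta$ costs a factor $(n+1)^{O(\log(\Delta+2))}$ in time.

The idea is as follows. The span of the unknown characters is closed under shifts. Take its integer-valued members and reduce them modulo a power of two. In the resulting finite group, repeated differentiation eventually kills every element. So there is always an unlearned element whose derivatives have all been learned. That element is a linear combination of about $nk$ known functions, and random samples determine the combination. Once everything is learned, we know the shift operators. Their traces give query access to a function with the same Fourier support as $x$.

## 2 Problem Statement

We identify sets with vectors $t\in\mathbb F_2^n$ and put $\chi_f(t)=(-1)^{\langle f,t\rangle}$. A function with nonempty Fourier support $K$ is written
$$x=\sum_{f\in K}c_f\chi_f .$$
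A *sample* is a sequence $T=(t_1,\dots,t_m)$ of points, independent and uniform unless we say otherwise. For $0<\beta\le 1/2$, a random sample is *$\beta$-unpredictable* if each of its $mn$ bits, given all earlier bits, equals $1$ with probability in $[\beta,1-\beta]$. This is the source model of [14]. The source may depend on $x$. Throughout,
$$H=(20k)^k,\qquad D=n+(k+1)\min(n,k)+1,\qquad \lambda=\log_2(1/\beta).$$

**Definition 1** (Gap). For $|K|\le k$, let
$$\mathrm{gap}(x)=\min\{\,|\langle w,c\rangle| : w\in\mathbb Z^K\setminus\{0\},\ \|w\|_\infty\le H\,\}.$$

The gap is positive whenever the coefficients are linearly independent over $\mathbb Q$. Our first problem is the following.

> **Input:** a bound $k\ge|K|$, a rational $\eta>0$, a sample $T$, and rationals $y_j$ with $|y_j-x(t_j)|\le\eta$.
> **Output:** $K$ and estimates of the coefficients. (1)

Let $\phi(t)=(\chi_f(t))_{f\in K}$, and let $\Phi$ be the matrix with rows $\phi(t_j)^\top$. In the **robust** problem there are $L$ functions, whose coefficients form the columns of a matrix $C\in\mathbb R^{K\times L}$.

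> **Input:** $k=|K|$, a sample $T$, and vectors $y_j\in\mathbb Q^L$ with $\|y_j-C^\top\phi(t_j)\|_2\le\eta$.
> **Output:** $K$ and an estimate of $C$. (2)

In both problems the errors may be chosen after $T$ is drawn.

Let $W_K$ be the rational span of $\{\chi_f:f\in K\}$. Its restriction $W_K|_T$ is the column space of $\Phi$. We reduce both problems to the task of finding $K$ from $T$ and an arbitrary basis of $W_K|_T$.

## 3 Algorithm and Analysis

Running times count bit operations, and $0<\delta<1/2$ is a failure probability. A procedure reports failure if a step is impossible or exceeds its time bound.

**Theorem 2.** *Suppose that $\mathrm{gap}(x)>H\eta$ in problem (1), and let $m\ge D\ln(D/\delta)$. There is a deterministic algorithm, running in time polynomial in $k$ and the input length, that with probability at least $1-\delta$ over $T$ outputs $K$ and every $c_f$ to within $H\eta$. The same holds for a $\beta$-unpredictable sample with $m\ge D^{1+\lambda}\ln(D/\delta)$.*

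**Corollary 3.** *Fix any $K$ with $1\le|K|\le k$. Let $c_f=a_f+\xi_f$, where the $a_f$ are arbitrary and the $\xi_f$ are independent with densities at most $1/\sigma$. If $\eta\le\delta\sigma/(3H)^{k+1}$, then the conclusions of Theorem 2 hold with probability at least $1-2\delta$.*

**Theorem 4.** *Suppose that in problem (2) the $k$-th singular value of $C$ is $\tau>0$, and that $\eta\le\tau/(100k)$. From $O((n+k^3)\log(nk/\delta))$ uniform samples, a polynomial time algorithm outputs $K$ and a matrix $\widetilde C$ with $\|\widetilde C-C\|_F\le2\eta$, with probability at least $1-\delta$.*

**Theorem 5.** *Let $x_1,\dots,x_L$ be integer-valued functions bounded in absolute value by $2^b$. Suppose that the union $K$ of their Fourier supports has at most $k$ elements, and that their span has dimension at least $|K|-\Delta$. Put $\ell=1+\lceil\log_2(\Delta+1)\rceil$. Given $k,b,\Delta$ and exact values at common uniform points, all the functions can be recovered with probability at least $1-\delta$ in time $(n+1)^{O(\ell)}\,\mathrm{poly}(k,L,b,\log(1/\delta))$.*

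**Remark.** Already for $k=1$, one needs $\Omega(n)$ samples, since each value after the first reveals at most one bit. So for $k\le\sqrt n$ the uniform sample size in Theorem 2 is optimal up to a logarithmic factor.

A $j$-junta is $2^j$-sparse. Removing the gap assumption would therefore learn $(\log_2 n)$-juntas in polynomial time. Likewise, an exponent $o(\log\Delta)$ in Theorem 5 would learn $j$-juntas in time $2^{O(j)}n^{o(j)}$. Theorem 2 does not apply to functions with repeated coefficients, such as cut functions of unweighted graphs.

### 3.1 Separating samples

**Definition 6.** Let $q=2^v$ with $v\ge1$. A *module* is an additive group of functions $\mathbb F_2^n\to\mathbb Z_q$. It is *invariant* if it is closed under all shifts $g\mapsto g(\cdot+a)$. Its *rank* is its least number of generators. A sample $T$ *separates* a module if no nonzero member vanishes on $T$.

We use two standard facts. First, the rank of a finite abelian 2-group $V$ is the $\mathbb F_2$-dimension of $V[2]=\{g:2g=0\}$, and rank does not increase on passing to subgroups or quotients. Second, Smith normal forms can be computed in polynomial time [8]. Hence we can solve linear systems and find smallest generating sets over $\mathbb Z$ and $\mathbb Z_q$. See [7] for an early use of such computations in learning.

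**Lemma 7.** *Let $V$ be a fixed invariant module of rank at most $R$. A uniform sample of size $m\ge R\ln(R/\delta)$ separates $V$ with probability at least $1-\delta$. So does a $\beta$-unpredictable sample of size $m\ge R^{1+\lambda}\ln(R/\delta)$.*

*Proof.* Every nonzero member of $V$ has a nonzero multiple in $V[2]$, so it suffices to separate $V[2]$. We view $V[2]$ as an invariant space $E$ of $\mathbb F_2$-valued functions, of dimension at most $R$. Let $E_j$ be the subspace vanishing at $t_1,\dots,t_j$, and let $d_j$ be its dimension. Let $Z_j$ be the set of points at which some member of $E_j$ is nonzero. The dimension drops whenever $t_{j+1}\in Z_j$.

Choose a set $X$ of at most $R$ points that separates $E$. By invariance, every translate $X+a$ separates $E$. Hence $|(X+a)\cap Z_j|\ge d_j$. Averaging over $a$ shows that a uniform point lies in $Z_j$ with probability at least $d_j/R$. Thus $\mathbb E\,d_{j+1}\le(1-1/R)\,\mathbb E\,d_j$, and $\Pr[d_m>0]\le Re^{-m/R}\le\delta$.

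For the second assertion, let $\dim(h)$ denote the dimension of the span of the shifts of $h$. We claim that for every $h\ne0$ and every $\beta$-unpredictable point $t$,
$$\Pr[h(t)\ne0]\ge\dim(h)^{-\lambda}.$$
We use induction on $n$, the case $n=0$ being trivial. Let $h_0,h_1$ be the restrictions of $h$ to the two values of the first bit. Both satisfy $\dim(h_i)\le\dim(h)$, so the claim follows if both are nonzero. If only $h_i$ is nonzero, then $\dim(h)=2\dim(h_i)$. The probability is then at least $\beta(\dim(h)/2)^{-\lambda}=\dim(h)^{-\lambda}$.

Consequently, whenever $d_j>0$, the dimension drops with conditional probability at least $R^{-\lambda}\ge d_j/R^{1+\lambda}$. We conclude as before. $\square$

### 3.2 Learning an invariant module

Fix a set $K$ of $s$ frequencies and a subspace $W'\subseteq W_K$ of codimension at most $\Delta$. Put $\ell=1+\lceil\log_2(\Delta+1)\rceil$. Theorems 2 and 4 use only the case $W'=W_K$ and $\ell=1$.

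Let $\Lambda$ and $\Lambda'$ be the groups of *all* integer-valued functions in $W_K$ and $W'$. Let $\bar\Lambda$ and $M$ be their reductions modulo $q$. The lattice $\Lambda$ has rank $s$, and a member that vanishes modulo $q$ lies in $q\Lambda$. So $\bar\Lambda\cong\Lambda/q\Lambda\cong\mathbb Z_q^s$, and $\bar\Lambda$ is invariant.

We first show that $M|_T$ can be computed from $W'|_T$.

**Claim 8.** *If $T$ separates $\bar\Lambda$, then restriction to $T$ is injective on $W_K$. Moreover, $\Gamma=W'|_T\cap\mathbb Z^m$ reduces modulo $q$ to $M|_T$.*

*Proof.* Suppose that $g\in\Lambda$ is even on $T$. Then $(q/2)g$ vanishes modulo $q$ on $T$, and hence everywhere. So $g/2$ is integer-valued. A member of $\Lambda$ that is zero on $T$ can thus be halved indefinitely, and must be zero. This proves injectivity.

It follows that $\Lambda'|_T$ has finite index in $\Gamma$. If the index were even, some $z\in\Gamma\setminus\Lambda'|_T$ would satisfy $2z=g|_T$ with $g\in\Lambda'$. But then $g/2\in\Lambda'$, a contradiction. So the index is odd, and the two lattices have the same reduction modulo $q$. $\square$

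Write $\partial_ig(t)=g(t+e_i)-g(t)$. Let $t[i]\in\{0,1\}$ be the $i$-th coordinate of $t$, read as an integer. Let $t^{<i}$ be $t$ with coordinates $i,\dots,n$ set to zero.

**Definition 9** (Antiderivatives). For a module $U$, let $I(U)$ be the module generated by the constant $1$ and the functions
$$t\mapsto t[i]\cdot u(t^{<i}),\qquad i\in[n],\ u\in U.$$

Clearly $\operatorname{rank}I(U)\le n\cdot\operatorname{rank}U+1$. We write $I^\ell$ for the $\ell$-fold iterate of $I$.

**Claim 10.** *If $\partial_ig\in U$ for all $i$, then $g\in I(U)$. If $U$ is invariant, then $I(U)$ is invariant and contains $U$.*

*Proof.* Walk from $0$ to $t$ one coordinate at a time. For $1\le p\le n+1$ this gives
$$g(t^{<p})=g(0)+\sum_{i<p}t[i]\cdot(\partial_ig)(t^{<i}).\tag{3}$$
Taking $p=n+1$ proves the first assertion. An invariant $U$ is closed under derivatives, so $U\subseteq I(U)$.

Now shift the generator $t[i]\,u(t^{<i})$ by $a$, and put $u'=u(\cdot+a^{<i})\in U$. If $a[i]=0$, the result is $t[i]\,u'(t^{<i})$. If $a[i]=1$, it is $u'(t^{<i})-t[i]\,u'(t^{<i})$. Both lie in $I(U)$, by (3) applied to $u'$. $\square$

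The next lemma is the reason for working modulo a power of two. Its counting step is related to the fact that a Boolean function of Fourier sparsity $s$ has $\mathbb F_2$-degree $O(\log s)$ [2].

**Lemma 11** (Progress). *Let $U\subseteq\bar\Lambda$ be invariant, with $M\not\subseteq U$. Then $M\cap I^\ell(U)\not\subseteq U$.*

*Proof.* Let $N=\bar\Lambda/U$, and let $M'\neq0$ be the image of $M$ in $N$. Put $E=N[2]$ and $E'=M'[2]$, so that $E'\neq0$.

The group $\Lambda/\Lambda'$ is torsion-free of rank at most $\Delta$, and $N/M'$ is a quotient of it. Since $E/E'$ embeds in $N/M'$, the subspace $E'$ has codimension at most $\Delta$ in $E$.

The operators $\partial_i$ act on $E$ and commute. They satisfy $\partial_i^2=-2\partial_i=0$ there. Let $F\subseteq E$ be the subspace killed by every product of $\ell$ of these operators. We claim that $F\cap E'\ne0$.

This is clear if $F=E$. Otherwise take $h\in E\setminus F$. Write $\partial_S=\prod_{i\in S}\partial_i$, and choose a largest set $S$ with $\partial_Sh\ne0$. Then $|S|\ge\ell$.

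The elements $\partial_{S'}h$ with $S'\subseteq S$ are linearly independent. Indeed, in a nontrivial relation choose an inclusion-minimal $S'$ that occurs, and apply $\partial_{S\setminus S'}$. Every other term acquires a repeated derivative and vanishes. This leaves $\partial_Sh=0$, a contradiction.

By the choice of $S$, the element $\partial_{S'}h$ lies in $F$ whenever $|S\setminus S'|\le\ell-1$. Hence $\dim F\ge2^{\ell-1}>\Delta$, which proves the claim.

Lift a nonzero element of $F\cap E'$ to some $g\in M\setminus U$. All $\ell$-fold derivatives of $g$ lie in $U$. Applying Claim 10 $\ell$ times gives $g\in I^\ell(U)$. $\square$

The algorithm stores an invariant module $U$ as follows. Let $\Psi$ be a column vector of $\operatorname{rank}U$ generators. A *presentation* of $U$ consists of $\Psi(0)$ and matrices $A_1,\dots,A_n$ over $\mathbb Z_q$ such that
$$\Psi(t+e_i)=A_i\Psi(t)\qquad\text{for all }t\text{ and }i.$$
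Then $\Psi(t)=\prod_iA_i^{t[i]}\,\Psi(0)$. So we can evaluate the generators of $U$, and therefore those of $I^\ell(U)$, at any point, whether or not it was sampled.

---

**Algorithm 1** GROW

**input:** $T$, a basis of $W'|_T$, and the parameters $q,\ell$.

1. Compute $M|_T$ as in Claim 8. Set $U\leftarrow0$.
2. While $M|_T\not\subseteq U|_T$:
   - (a) Find a combination $g$ of the generators of $I^\ell(U)$ with $g|_T\in M|_T\setminus U|_T$.
   - (b) Replace $U$ by the module generated by $U$ and the shifts of $g$, and compute a presentation of it.
3. Return the presentation of $U$.

---

**Lemma 12.** *If $T$ separates $I^\ell(\bar\Lambda)$, then GROW returns a presentation of the smallest invariant module containing $M$. Its running time is polynomial in $s$, $v$, $(n+1)^\ell$ and the input length.*

*Proof.* Call that smallest module $U^*$. We show inductively that $U\subseteq U^*\subseteq\bar\Lambda$. Given this, all of $U$, $M$ and $I^\ell(U)$ lie in $I^\ell(\bar\Lambda)$. So every linear identity among their members that holds on $T$ holds everywhere.

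In step (a), the combinations whose restrictions lie in $M|_T$ are found by solving a linear system modulo $q$. By Lemma 11, some generator of the solution group gives a function $g\notin U$. This function agrees with a member of $M$ on $T$, so it belongs to $M$. We can evaluate it anywhere using the current presentation. Its shifts lie in $U^*$, which maintains the induction.

For step (b), start a list with the generators of $U$ and $g$. Whenever a listed function $h$ has a shift $h(\cdot+e_i)$ outside the span of the list, append that shift. All these functions lie in $\bar\Lambda$, so membership can be tested on $T$. Each addition at least doubles the span, and $|\bar\Lambda|=2^{sv}$. So there are at most $sv$ additions.

Reduce the list to a smallest generating set $\Psi$, which has at most $s$ members. Evaluate $\Psi$ at $0$, on $T$ and on each $T+e_i$. Then solve on $T$ for the matrices $A_i$. The old presentation can now be discarded, so evaluation costs do not accumulate over the rounds.

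Each round at least doubles $|U|$, so there are at most $sv$ rounds. At the end $M\subseteq U$, and hence $U=U^*$. $\square$

### 3.3 Support recovery

We now recover the frequencies from their span. The first two steps reduce the number of variables to at most $\min(n,k)$, which saves samples.

---

**Algorithm 2** SUPPORT

**input:** $T$ and a basis of $W_K|_T$.

1. Adjoin the all-ones vector to obtain $W_{K_0}|_T$, where $K_0=K\cup\{0\}$. Let $s$ be its dimension and $\Gamma$ its lattice of integer vectors. Let $q$ be the least power of two exceeding $2s$.
2. Compute $P=\{f\in\mathbb F_2^n:(\langle f,t_j\rangle)_j\in\Gamma\bmod2\}$ and its reduced echelon basis $p_1,\dots,p_r$. Put $\pi(t)=(\langle p_i,t\rangle)_{i\le r}$.
3. Run GROW on the sample $\pi(T)$ in $\mathbb F_2^r$, with the space from step 1 and $\ell=1$. Obtain matrices $A_1,\dots,A_r$.
4. For $a\in\mathbb F_2^r$, let $\theta(a)$ be the integer in $[-s,s]$ congruent to $\operatorname{tr}\prod_iA_i^{a[i]}$ modulo $q$.
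5. Find the Fourier support of $\theta$ by queries. Map it to $\mathbb F_2^n$ by $f'\mapsto\sum_if'[i]\,p_i$. Return the result, omitting $0$ if step 1 increased the dimension.

---

**Lemma 13.** *For every $K$ with $|K|\le k$ there is an invariant module $V_K$ of rank at most $D$, depending only on $K$, with the following property. If $T$ separates $V_K$, then $\Phi$ has rank $|K|$ and SUPPORT returns $K$ in deterministic polynomial time.*

*Proof.* To define $V_K$, take $s=|K_0|$, choose $q$ as in step 1, and construct $\pi$ from $\operatorname{span}K$ as in step 2. Let $K'\subseteq\mathbb F_2^r$ consist of the coordinate vectors of the members of $K_0$. Since $\pi$ is surjective, composition with $\pi$ identifies $W_{K'}$ with $W_{K_0}$ and matches their integer-valued members. Let $\Lambda$ and $\bar\Lambda$ be as in Section 3.2, for the set $K'$.

Let $V_K$ be generated by the functions $h\circ\pi$ with $h\in I(\bar\Lambda)$, together with the $n$ functions $(q/2)\,t[i]$. It contains the constants, so it is invariant. Its rank is at most $rs+1+n\le D$.

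Suppose that $T$ separates $V_K$. By Claim 8, restriction to $T$ is injective on $W_{K_0}$. Thus $\Phi$ has rank $|K|$, step 1 finds the right $s$, and step 5 decides correctly whether $0\in K$.

*Step 2 finds $P=\operatorname{span}K$.* For $f\in K$, the function $(1-\chi_f)/2$ is integer-valued and reduces to $\langle f,\cdot\rangle$ modulo 2. So $\operatorname{span}K\subseteq P$.

Conversely, let $f\in P$. By Claim 8, some integer-valued $g\in W_{K_0}$ agrees with $\langle f,\cdot\rangle$ modulo 2 on $T$. Then $(q/2)(g-\langle f,\cdot\rangle)$ belongs to $V_K$ and vanishes on $T$, so the agreement holds everywhere. Since $g$ is constant on $K^\perp$, so is $\langle f,\cdot\rangle$. Therefore $f\in\operatorname{span}K$.

*Step 4 computes $\theta=\sum_{f\in K'}\chi_f$.* The sample $\pi(T)$ separates $I(\bar\Lambda)$. By Lemma 12, GROW returns a presentation of $\bar\Lambda\cong\mathbb Z_q^s$. Its $s$ generators form a basis. So $\prod_iA_i^{a[i]}$ is, up to transposition, the matrix of the shift by $a$ on $\Lambda/q\Lambda$.

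The trace of this matrix is congruent modulo $q$ to the trace of the same shift on $\Lambda$, which equals its trace on $W_{K'}$. In the basis of characters the shift is diagonal, with trace $\sum_{f\in K'}\chi_f(a)$. This integer lies in $[-s,s]$, and $q>2s$, so it equals $\theta(a)$.

*Step 5.* We now have query access to a sparse function, and the algorithm of [1] would apply. Since all coefficients equal 1, we can instead use deterministic prefix extension, as in [19].

Let $K_i$ be the set of length-$i$ prefixes of members of $K'$. The restriction of $\theta$ to $\mathbb F_2^i\times\{0\}$ has Fourier support exactly $K_i$, because nothing cancels. Maintain a set $X_i\subseteq\mathbb F_2^i$ for which the matrix $(\chi_f(a))_{a\in X_i,f\in K_i}$ is square and invertible, starting from $i=0$.

The character matrix for $X_i\times\{0,1\}$ and $K_i\times\{0,1\}$ is the Kronecker product of this matrix with the $2\times2$ Hadamard matrix. So it is invertible, and at most $2s$ queries determine $K_{i+1}$. Gaussian elimination then selects $X_{i+1}$. After $r$ rounds we have $K'$. $\square$

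### 3.4 Recovery from a single function

It remains to obtain $W_K|_T$ from the values of one function. We use the LLL algorithm [11]. Given a rational lattice of rank $p$, it finds in polynomial time a nonzero vector at most $2^{(p-1)/2}$ times as long as a shortest one.

---

**Algorithm 3** SPAN

**input:** $k$, $\eta$, and the values $y_1,\dots,y_m$.

1. Set $B\leftarrow\emptyset$.
2. For $j=1,\dots,m$, run LLL on the lattice $\{(z,\ \eta^{-1}\sum_iz_iy_i):z\in\mathbb Z^{B\cup\{j\}}\}$.
   - (a) If the vector found has length at most $H/(k+2)$, set $Q_{ji}=-z_i/z_j$ for $i\in B$.
   - (b) Otherwise add $j$ to $B$ and set $Q_{jj}=1$.
3. Return the matrix $Q\in\mathbb Q^{[m]\times B}$, with all unset entries equal to zero.

---

**Lemma 14.** *If $\mathrm{gap}(x)>H\eta$, then for every $T$ the columns of $Q$ form a basis of $W_K|_T$.*

*Proof.* We show inductively that the vectors $\phi(t_i)$, $i\in B$, are independent, and that case (a) occurs exactly when $\phi(t_j)$ lies in their span. Independence implies that each lattice has rank at most $k+1$.

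Suppose that $\phi(t_j)$ lies in the span. By Cramer's rule and Hadamard's inequality, there is a nonzero integer relation $\sum_iz_i\phi(t_i)=0$ with $\|z\|_\infty\le k^{k/2}$. For this relation, $|\sum_iz_iy_i|\le\eta\|z\|_1$. So the corresponding lattice vector has length at most $2(k+1)k^{k/2}$. The vector returned by LLL has length at most
$$2(k+1)(2k)^{k/2}\le H/(k+2),$$
where we used $2(k+1)(k+2)\le12^k$. Hence case (a) occurs.

Conversely, suppose that case (a) occurs, and put $w=\sum_iz_i\phi(t_i)$. Then $\|w\|_\infty\le\|z\|_1\le H(k+1)/(k+2)$, and
$$|\langle w,c\rangle|\le\Big|\sum_iz_iy_i\Big|+\eta\|z\|_1\le H\eta<\mathrm{gap}(x).$$
So $w=0$. Independence forces $z_j\ne0$, and therefore $\phi(t_j)=\sum_iQ_{ji}\phi(t_i)$.

At the end $\Phi=Q\Phi_B$, where the submatrix $\Phi_B$ has independent rows. Thus $\Phi$ and $Q$ have the same column space. The columns of $Q$ are independent because its rows indexed by $B$ form an identity matrix. $\square$

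**Proof of Theorem 2:** Run SPAN and then SUPPORT. By Lemma 7, in either sampling model $T$ separates $V_K$ with probability at least $1-\delta$. In that event, Lemmas 14 and 13 show that the output is $K$, and that $\Phi_B$ is square and invertible. Output $\Phi_B^{-1}y_B$ as the coefficient vector. The entries of $\Phi_B^{-1}$ have absolute value at most $k^{k/2}$, so each coefficient has error at most $k^{1+k/2}\eta\le H\eta$. $\square$

**Proof of Corollary 3:** Fix a nonzero integer vector $w$, and condition on all coefficients except one with $w_f\ne0$. This shows that $\Pr[|\langle w,c\rangle|\le H\eta]\le2H\eta/\sigma$. Definition 1 involves at most $(3H)^k$ vectors. By a union bound, $\mathrm{gap}(x)>H\eta$ with probability at least $1-\delta$. Now apply Theorem 2. $\square$

## 4 Recovery from Several Functions

### 4.1 Robust recovery

When $C$ has full rank, rounding replaces lattice reduction. The matrix $\Phi\Phi^\top$ has integer entries, and we estimate each of them to within less than $1/2$.

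Let $Y=\Phi C+E$ be the matrix with rows $y_j^\top$. Write $\|\cdot\|$ for the operator norm and $\sigma_k(\cdot)$ for the $k$-th singular value. An approximate singular value decomposition gives, in polynomial time, a matrix $G\in\mathbb Q^{L\times k}$ with
$$\|G\|\le1,\qquad\sigma_k(YG)\ge0.9\,\sigma_k(Y).$$
Let $\Pi$ be the orthogonal projection onto the column space of $YG$.

**Lemma 15.** *If $\|\Phi^\top\Phi/m-\mathrm{Id}\|\le1/(20k)$ and $\eta\le\tau/(100k)$, then rounding the entries of $m\Pi$ to the nearest integers gives $\Phi\Phi^\top$.*

*Proof.* The singular values of $\Phi$ lie in $[0.97\sqrt m,\,1.03\sqrt m]$, and $\|E\|\le0.01\tau\sqrt m$. Thus $\sigma_k(Y)\ge0.96\tau\sqrt m$, and
$$1.03\sqrt m\;\sigma_k(CG)\ge\sigma_k(YG)-\|E\|\ge0.85\tau\sqrt m .$$
In particular $\sigma_k(CG)\ge\tau/2$.

The matrix $Z=YG(CG)^{-1}$ has the same column space as $YG$. Its rows $z_j$ satisfy
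$$\|z_j-\phi(t_j)\|_2\le2\eta/\tau\le\varepsilon,\qquad\varepsilon=1/(50k).$$
Put $\Sigma=Z^\top Z/m$. Then
$$\|\Sigma-\mathrm{Id}\|\le\frac1{20k}+2.06\,\varepsilon+\varepsilon^2\le\frac1{10k},$$
and so $\|\Sigma^{-1}-\mathrm{Id}\|\le1/(9k)$. Since $m\Pi_{ij}=z_i^\top\Sigma^{-1}z_j$, we obtain
$$\big|m\Pi_{ij}-\langle\phi(t_i),\phi(t_j)\rangle\big|\le\frac{(\sqrt k+\varepsilon)^2}{9k}+2\varepsilon\sqrt k+\varepsilon^2<\frac12.\qquad\square$$

**Proof of Theorem 4:** The matrices $\phi(t_j)\phi(t_j)^\top$ are independent and positive semidefinite, with mean $\mathrm{Id}$ and norm $k$. For $0<\alpha\le1$, the matrix Chernoff bound [18] gives
$$\Pr\big[\|\Phi^\top\Phi/m-\mathrm{Id}\|>\alpha\big]\le2k\,e^{-\alpha^2m/(3k)}.$$
Take
$$m=\big\lceil\max\{1200k^3\ln(4k/\delta),\ D\ln(2D/\delta)\}\big\rceil .$$
With probability at least $1-\delta$, Lemma 15 applies and $T$ separates $V_K$. We then obtain $\Phi\Phi^\top$, whose column space is $W_K|_T$, and SUPPORT returns $K$.

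We now know $\Phi$. The least squares estimate $\widetilde C=(\Phi^\top\Phi)^{-1}\Phi^\top Y$ satisfies $\|\widetilde C-C\|_F\le\|E\|_F/(0.97\sqrt m)\le2\eta$. $\square$

### 4.2 Deficient rank

**Proof of Theorem 5:** Integer-valued functions have rational Fourier coefficients. So the rational span $W'$ of $x_1,\dots,x_L$ is a subspace of $W_K$ of codimension at most $\Delta$, and the observed values span $W'|_T$.

Take $q=2^{b+2}$. The invariant module $I^\ell(\bar\Lambda)$ has rank at most $R=k(n+1)^\ell$. By Lemma 7, a sample of size $\lceil R\ln(2R/\delta)\rceil$ separates it with probability at least $1-\delta/2$.

In that event, GROW returns a presentation of a submodule of $\bar\Lambda$ that contains every $x_i\bmod q$. Solving a linear system on $T$ expresses $x_i\bmod q$ in terms of the generators, and the expression is valid everywhere. Since $|x_i|<q/2$, we can now evaluate $x_i$ at any point.

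By [1, Theorem 2] with $d=n$, a $k$-sparse function can be recovered from queries in polynomial time with probability $9/10$. For each $i$, take the most frequent output of $O(\log(L/\delta))$ independent runs. All $L$ answers are correct except with probability at most $\delta/2$. $\square$
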